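\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\tK}{\widetilde{\mathcal K}}
\newcommand{\fA}{\mathfrak A}
\newcommand{\blk}[1]{[\![#1]\!]}
\newcommand{\err}{\operatorname{err}}
\title{\bf A Linear-Quadratic Stackelberg Game of BSDEs with Correlated Observations: Feedback Representation and Truncation Rates for Iterated Estimates}
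\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:} This paper treats a linear-quadratic (LQ) Stackelberg game of backward stochastic differential equations (BSDEs) in which each player observes a deterministic linear transformation of the Brownian increments. The two observations may be correlated and need not be nested. The coefficients are bounded and deterministic, the state weights are nonnegative, and the control weights are uniformly positive. Two Riccati equations for the leader are posed in an algebra generated by two idempotents and are proved to be uniquely solvable on every finite horizon. They give a state estimate feedback representation of the open-loop equilibrium for every square integrable terminal value. For the nested information of Zheng and Shi they reduce to four matrix equations, which correct the earlier ones and whose solvability is no longer a hypothesis. In general the Riccati solutions contain estimates of estimates of all orders. The best approximation with $m$ orders has geometrically small error. This error is bounded above for all such games, and below for a scalar game, by Chebyshev numbers of an explicit set, up to factors exponential in $m$. For two scalar observations with constant matrices and correlation $\rho$, $0<|\rho|<1$, both bounds are $|\rho|^{m^2/4}e^{O(m)}$. A pension fund problem with correlated stocks serves as an application.

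\section{Introduction}

In the hierarchical game introduced by Stackelberg \cite{S34}, a leader commits to a strategy and a follower then responds optimally. The leader therefore optimizes over a system that contains the follower's optimality conditions. In a stochastic differential game this system is a forward-backward stochastic differential equation (FBSDE). Its Riccati equations have indefinite coefficients even when both costs are convex.

For forward systems, Yong \cite{Y02} represented the open-loop solution as a feedback of an enlarged state, provided the leader's Riccati equation is solvable. Shi et al.\ treated nested information in \cite{SWX16} and overlapping information in \cite{SWX20}, where the solvability of the general Riccati system was left open. Hu et al.\ \cite{HJX19} obtained solvability results, under additional assumptions, for fully coupled forward-backward LQ problems with complete information. L\"u et al.\ \cite{LMW26} recently proved global solvability, in certain cases, for the different Riccati equation that arises from a closed-loop equilibrium concept.

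For BSDEs \cite{PP90}, Lim and Zhou \cite{LZ01} solved the LQ control problem with one Riccati equation running backward in time and another running forward. Wang et al.\ \cite{WWY21} did so for one controller with partial information, and Li et al.\ \cite{LYY25} allowed indefinite weights. Backward Stackelberg games with complete information were studied by Zheng and Shi \cite{ZS19a} and, under constraints, by Feng et al.\ \cite{FHH22}.

The closest work is Zheng and Shi \cite{ZS19}. In their LQ game the leader observes two independent Brownian motions and the follower observes the first. Their Theorem 4.2 expresses the leader's control through an enlarged state and its filter, on the hypothesis that four Riccati equations have solutions. They leave the solvability as a topic for future research.

The conditional expectations $E_1,E_2$ of the two players commute in \cite{ZS19}, and also in \cite{SWX20}. This is why finitely many filters suffice there. Commutativity fails as soon as two investors each watch one of two imperfectly correlated stocks with nonzero correlation. The estimates $E_2Y$, $E_2E_1Y$, $E_2E_1E_2Y,\dots$ are then different in general. Townsend \cite{T83} studied such a regress in economics. Babichenko \cite{B26} recently described Nash equilibria of forward Gaussian games with private signals, including endogenous ones, as fixed points in a space of impulse responses.

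We solve the backward Stackelberg game for any two linear observations of the noise and measure how much of the regress is needed. The standing assumptions are {\bf(L1)}--{\bf(L3)} below: bounded deterministic coefficients and observation matrices, nonnegative state weights, and uniformly positive control weights. The contributions are as follows.

(1) The leader's backward and forward Riccati equations are uniquely solvable on $[0,T]$, and all the inverses needed for decoupling exist. No smallness, nesting or commutation is assumed. A feedback representation follows for every square integrable terminal value. See Theorems 4.1 and 4.2.

(2) In the setting of \cite{ZS19}, this gives a corrected form of their Theorem 4.2 without its solvability hypothesis. See Corollary 4.1 and Remark 4.1.

(3) Each Riccati solution is described by four holomorphic functions of the operator $I-(E_1-E_2)^2$. It can be approximated with $m$ successive estimates at a geometric rate that does not depend on the observations, and the resulting controls converge at this rate. We also give a finer upper bound in terms of Chebyshev numbers, and a corresponding lower bound for a scalar game. See Lemma 4.3 and Theorem 4.3.

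(4) For constant observation matrices with a single canonical correlation $\rho$ in $(0,1)$, both bounds are $\rho^{m^2/4}e^{O(m)}$. If there are several, whose logarithms have rational rank $r$, the error is at most $c\exp(-m^{1+1/r}/c)$. The power $1+1/r$ is optimal when their squares are rational. See Corollary 4.2.

Several tools are borrowed. The Hilbert space treatment of open-loop Stackelberg games is classical, see \cite{FJL01}. The enlarged state comes from \cite{Y02}, and the double decoupling from \cite{LZ01,ZS19}. Continuing a decoupling field by a priori bounds is a standard method, see \cite{MWZZ15}. We also use the action of conditional expectations on Wiener chaos \cite{J97}, the $2\times2$ model of two projections \cite{H69,BS10}, and classical polynomial approximation \cite{T13}. The main new step is an estimate for the leader's system that is uniform over all pairs of idempotents close to orthogonal projections. It yields global solvability and holomorphy together.

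Section 2 states the game. Section 3 derives the optimality system and the uniform estimate for arbitrary information. Section 4 contains the Riccati equations, the feedback representation and the truncation rates. Section 5 treats a pension fund problem, and Section 6 concludes.

\section{Problem Formulation}

Fix $T>0$. Let $W$ be a $d$-dimensional standard Brownian motion with augmented natural filtration $(\F_t)$. We write $L^2_{\F_t}$ for the square integrable $\F_t$-measurable random vectors and $L^2_\F(s,T;\R^k)$ for the square integrable progressively measurable processes. Euclidean norms and operator norms of matrices are denoted by $|\cdot|$. The $L^2$ norms and the corresponding operator norms are denoted by $\|\cdot\|$. We identify $z=(z_1,\dots,z_d)\in\R^{nd}$ with an element of $\R^n\otimes\R^d$ and put $z\,dW=\sum_jz_jdW_j$. The time variable is often omitted, and the constant $c$ may change from line to line.

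Player 1 is the follower and player 2 is the leader. Given an $\R^n$-valued $\xi\in L^2_{\F_T}$, the state equation is
\begin{equation}\label{state}
-dy=[Ay+B_1v_1+B_2v_2+Cz]dt-z\,dW,\qquad y(T)=\xi,
\end{equation}
and the costs are
\begin{equation}\label{cost}
J_i(v_1,v_2)=\frac12\E\Big\{\int_0^T\big[\langle Q_iy,y\rangle+\langle S_iz,z\rangle+\langle R_iv_i,v_i\rangle\big]dt+\langle G_iy(0),y(0)\rangle\Big\},\quad i=1,2.
\end{equation}
Player $i$ has a filtration $\cG^i_t\subseteq\F_t$ and chooses $v_i\in\mathcal U_i=L^2_{\cG^i}(0,T;\R^{n_i})$. We use the following assumptions.

\medskip
{\bf(L1)} {\it $A,B_i,C,Q_i,S_i,R_i$ are bounded, measurable, deterministic matrix functions.}

{\bf(L2)} {\it $Q_i(t),S_i(t),G_i$ are symmetric and nonnegative, and $R_i(t)$ is symmetric and positive definite uniformly in $t$.}

{\bf(L3)} {\it $(\cG_t^i)$ is the augmented filtration of $\int_0^tH_i(s)dW(s)$, where $H_i$ is a bounded, measurable, deterministic matrix function with $d$ columns.}
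\medskip

Under {\bf(L3)}, let $p_i(t)$ be the orthogonal projection of $\R^d$ onto the row space of $H_i(t)$. The LQ game of \cite{ZS19} has $d=2$, $H_1=(1,0)$, $H_2=I$ and block diagonal $S_i$. Its condition $R_i>0$ is understood uniformly, as is needed for bounded coefficients.

Put $K_i=B_iR_i^{-1}B_i^\top$. Fix $\kappa\ge1$ that bounds $T$ and the norms of $A,C,Q_i,S_i,G_i,K_i$ at all times.

\begin{definition}
A pair $(\bar v_1,\bar v_2)\in\mathcal U_1\times\mathcal U_2$ is an (open-loop) Stackelberg equilibrium if:\\
(i) for each $v_2\in\mathcal U_2$, the functional $J_1(\cdot,v_2)$ has a unique minimizer $\mathcal Tv_2\in\mathcal U_1$;\\
(ii) $\bar v_2$ minimizes $v_2\mapsto J_2(\mathcal Tv_2,v_2)$ over $\mathcal U_2$;\\
(iii) $\bar v_1=\mathcal T\bar v_2$.
\end{definition}

\section{The General Problem}

In this section {\bf(L1)} and {\bf(L2)} hold and the two filtrations are arbitrary. Let $E_i$ be the orthogonal projection of $L^2_\F$ onto $L^2_{\cG^i}$. It commutes with deterministic matrices, so $K_iE_i$ is self-adjoint and nonnegative. For a pair of operators $a_1,a_2$ we write
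\[
\blk{a_i}=\begin{pmatrix}a_2&a_1\\a_1&0\end{pmatrix}.
\]
We shall use the identity
\begin{equation}\label{push}
(I+ab)^{-1}=I-a(I+ba)^{-1}b,
\end{equation}
in which either inverse exists if the other does.

\begin{lemma}\label{block}
Let $a_1,a_2,b_1,b_2$ be nonnegative self-adjoint operators of norm at most $\gamma$ on a real or complex Hilbert space. Then $I+a_1b_1$ and $I+\blk{a_i}\blk{b_i}$ are invertible, and the norms of their inverses are bounded in terms of $\gamma$ alone.
\end{lemma}
\begin{proof}
Applying \eqref{push} to the factors $a_1^{1/2}$ and $a_1^{1/2}b_1$ shows that $u=(I+a_1b_1)^{-1}$ exists and $\|u\|\le1+\gamma^2$. The equation $(I+\blk{a_i}\blk{b_i})(x_2,x_1)=(h_2,h_1)$ reads
\[
u^{-1}x_2+a_2(b_2x_2+b_1x_1)=h_2,\qquad u^{-1}x_1+a_1b_2x_2=h_1.
\]
The second equation gives $x_1=u(h_1-a_1b_2x_2)$. Since $u^*=I-b_1ua_1$, we obtain
\begin{equation}\label{elim}
b_2x_2+b_1x_1=u^*b_2x_2+b_1uh_1,\qquad (I+ua_2u^*b_2)x_2=u(h_2-a_2b_1uh_1),
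\end{equation}
where the last equation is equivalent to the first equation of the system. As $ua_2u^*\ge0$, the first assertion applies to it.
\end{proof}

\subsection{Optimization for The Follower}

For $f\in L^2_\F(0,T;\R^n)$ let $Lf=(y(0),y,z)$, where
\begin{equation}\label{L}
-dy=(Ay+Cz+f)dt-z\,dW,\qquad y(T)=0.
\end{equation}
Let $L_0\xi$ be the corresponding triple for $f=0$ and $y(T)=\xi$. Both operators are bounded by the standard BSDE estimate. It\^o's formula for $\langle x,y\rangle$ shows that $x=L^*(h,b,\sigma)$ is the solution of
\begin{equation}\label{Lstar}
dx=(A^\top x+b)dt+(C^\top x+\sigma)dW,\qquad x(0)=h.
\end{equation}
With $V_i=\operatorname{diag}(G_i,Q_i,S_i)$, the game becomes
\[
\mathbf y=L_0\xi+L(B_1v_1+B_2v_2),\qquad 2J_i=\langle V_i\mathbf y,\mathbf y\rangle+\langle R_iv_i,v_i\rangle .
\]

\begin{theorem}\label{follower}
For each $v_2\in\mathcal U_2$ the follower has a unique optimal control. It is characterized by $v_1=-R_1^{-1}B_1^\top E_1x_1$ with $x_1=L^*V_1\mathbf y$. The resulting state is
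\[
\mathbf y=F(L_0\xi+LB_2v_2),\qquad F=(I+LK_1E_1L^*V_1)^{-1}.
\]
\end{theorem}
\begin{proof}
The functional $J_1(\cdot,v_2)$ is continuous, quadratic and uniformly convex on $\mathcal U_1$, with gradient $R_1v_1+B_1^\top E_1L^*V_1\mathbf y$. Set the gradient equal to zero and substitute into the state equation. The operator $F$ exists by Lemma \ref{block}.
\end{proof}

\subsection{Optimization for The Leader}

Set $\cA=\operatorname{diag}(A,A)$, $\cC=\operatorname{diag}(C,C)$, $\bar\xi=(\xi,0)$, and
\[
\cQ=\blk{Q_i},\qquad\cS=\blk{S_i},\qquad\bar G=\blk{G_i},\qquad\cK=\blk{K_iE_i}.
\]
Let $\iota_2=(I,0)$ and $\iota_1=(0,I)$ be the coordinate maps from $\R^{2n}$ to $\R^n$. Consider the FBSDE
\begin{equation}\label{H}
\left\{\begin{aligned}
dX&=(\cA^\top X+\cQ Y)dt+(\cC^\top X+\cS Z)dW,\\
-dY&=(\cA Y-\cK X+\cC Z)dt-Z\,dW,
\end{aligned}\right.
\end{equation}
with the boundary conditions
\begin{equation}\label{bc}
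X(0)=\bar GY(0),\qquad Y(T)=\bar\xi.
\end{equation}

\begin{theorem}\label{leader}
The game has a unique Stackelberg equilibrium, and \eqref{H}--\eqref{bc} has a unique square integrable adapted solution. They are related by
\begin{equation}\label{open}
\bar v_i=-R_i^{-1}B_i^\top\iota_iE_iX,\qquad i=1,2.
\end{equation}
The first components of $Y$ and $Z$ form the equilibrium state.
\end{theorem}
\begin{proof}
By Theorem \ref{follower}, $J_2(\mathcal Tv_2,v_2)$ is continuous, quadratic and uniformly convex. Its unique minimizer is characterized by $R_2v_2+B_2^\top E_2x_2=0$, where
\[
x_2=L^*F^*V_2\mathbf y=(I+L^*V_1LK_1E_1)^{-1}L^*V_2\mathbf y.
\]
This formula for $x_2$ is equivalent to the pair of equations
\[
x_2=L^*(V_2\mathbf y+V_1\mathbf y'),\qquad \mathbf y'=(y'(0),y',z')=-LK_1E_1x_2.
\]
Put $X=(x_2,x_1)$, $Y=(y,y')$ and $Z=(z,z')$. By \eqref{L} and \eqref{Lstar}, the optimality conditions of the two players are exactly \eqref{H}--\eqref{open}. The equilibrium determines $\mathbf y$, and hence $x_1,x_2,\mathbf y'$.
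\end{proof}

We next prove an estimate for a family of perturbations of \eqref{H}. The processes $X,Y$ now take values in $\R^{2n}\otimes\mathbb C^\nu$, and $Z$ in $\R^{2nd}\otimes\mathbb C^\nu$. The coefficient matrices act on the first factor. Put $\mathbb U=L^2_\F(s,T;\R^n\otimes\mathbb C^\nu)$.

\begin{lemma}\label{apriori}
There are $\epsilon_0,c_0>0$, depending only on $\kappa$, with the following property. Let $0\le s<\tau<T$ and $\nu\ge1$. Suppose that
\begin{itemize}
\item[(a)] $g_1,g_2$ are Hermitian matrices on $\R^n\otimes\mathbb C^\nu$ with $0\le g_i\le\kappa I$;
\item[(b)] $\cK'$ is an operator on $\mathbb U^2$ with $\|\cK'-\blk{b_i}\|\le\epsilon_0$ for some self-adjoint $b_i$ on $\mathbb U$, $0\le b_i\le\kappa I$;
\item[(c)] $\Theta$ is either the identity or the centering operator $I-\E$.
\end{itemize}
Let $(X,Y,Z)$ be a square integrable adapted solution of \eqref{H} on $[s,\tau]$ and on $[\tau,T]$, with $\cK'$ in place of $\cK$, such that
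\[
X(s)=\blk{g_i}Y(s)+h,\quad X(\tau+)=\Theta X(\tau-),\quad Y(\tau-)=\Theta Y(\tau+)+\ell,\quad Y(T)=0.
\]
Then $\|X(t)\|+\|Y(t)\|\le c_0(\|h\|+\|\ell\|)$ for all $t\in[s,T]$, including $t=\tau\pm$.
\end{lemma}

The choice $\Theta=I$, $\ell=0$ covers solutions without a jump.

\begin{proof}
Define $Lf=(y(s),y,z)$ by solving \eqref{L} on the two intervals with $y(\tau-)=\Theta y(\tau+)$. The standard $L^2$ estimates for linear SDEs and BSDEs involve only $T$ and the operator norms of the coefficients. Hence $\|L\|\le c$, where every constant in this proof depends only on $\kappa$.

The adjoint $L^*$ is given by \eqref{Lstar}, started at $s$, with $x(\tau+)=\Theta x(\tau-)$. Indeed, $\Theta$ is self-adjoint, so $\E\langle x,y\rangle$ has no jump at $\tau$.

Put $V_i=\operatorname{diag}(g_i,Q_i,S_i)$, $M_i=L^*V_iL\ge0$ and $\mathbf Y=(Y(s),Y,Z)$. Let $\mathbf Y_\ell$ be the triple that vanishes after $\tau$ and solves $-dY=(\cA Y+\cC Z)dt-Z\,dW$ on $[s,\tau]$ with terminal value $\ell$. Then $\|\mathbf Y_\ell\|\le c\|\ell\|$. With $L$ acting on both components,
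\[
\mathbf Y=\mathbf Y_\ell-L\cK'X,\qquad X=L^*\big(\blk{V_i}\mathbf Y+(h,0,0)\big).
\]
Therefore
\[
(I+\blk{M_i}\cK')X=L^*\big(\blk{V_i}\mathbf Y_\ell+(h,0,0)\big).
\]
By Lemma \ref{block} and a Neumann series, the operator on the left has an inverse of norm at most $c$ if $\epsilon_0=\epsilon_0(\kappa)$ is small. Thus $X$, and then $\mathbf Y$, have $L^2$ norms at most $c(\|h\|+\|\ell\|)$. The standard estimates, applied to each equation separately, give the bounds at fixed times.
\end{proof}

\section{The Problem with Correlated Observations}

From now on {\bf(L1)}--{\bf(L3)} hold, and $\epsilon=\min\{1,\epsilon_0/(2\kappa)\}$.

\subsection{Iterated Estimates}

Iterated It\^o integrals identify the scalar space $L^2_{\F_t}$ with
\[
\bigoplus_{k\ge0}L^2\big(\{0<t_1<\dots<t_k<t\};(\R^d)^{\otimes k}\big).
\]
For deterministic $h\in L^2(0,t;\R^d)$, the exponential $\mathcal E(h)=\exp(\int_0^th\,dW-\frac12\int_0^t|h|^2ds)$ has kernels $h(t_1)\otimes\dots\otimes h(t_k)$. These exponentials span a dense subspace \cite{J97}.

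In the product $\mathcal E(h)=\mathcal E(p_ih)\mathcal E(h-p_ih)$, the first factor is $\cG^i_t$-measurable. The second has mean one and is independent of $\cG^i_T$. Consequently $\E[\cdot|\cG_t^i]$ and $\E[\cdot|\cG_T^i]$ agree on $L^2_{\F_t}$, and they multiply the $k$th kernel by
\begin{equation}\label{chaos}
p_i(t_1)\otimes\dots\otimes p_i(t_k).
\end{equation}
We denote this operator by $E_i$. Applied at each time, it is the projection of Section 3. By \eqref{chaos},
\begin{equation}\label{filter}
E_i\int_0^t\sigma\,dW=\int_0^t(p_iE_i\sigma)\,dW,\qquad\sigma\in L^2_\F(0,T;\R^d).
\end{equation}

Let $e_1,e_2$ be noncommuting symbols with $e_i^2=e_i$. A {\it word} is an alternating product of them, and the empty word is $1$. A {\it polynomial} is a finite sum $a=\sum_wa_ww$ whose coefficients are real matrices of a common size. Its {\it depth} is the largest length of a word that occurs in it.

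Let $\cR$ be the set of pairs $P=(P_1,P_2)$ of complex $\nu\times\nu$ matrices, for all $\nu\ge1$, such that $P_i^2=P_i$ and $|P_i-P_i^0|\le\epsilon$ for some orthogonal projections $P_i^0$. Put
\[
a(P)=\sum_wa_w\otimes w(P_1,P_2),\qquad\|a\|_\fA=\sup_{P\in\cR}|a(P)|.
\]
Let $\fA$ consist of the uniform limits of polynomials on $\cR$. For each matrix size this is a separable real Banach space, and the norm is submultiplicative. Constant matrices belong to $\fA$, and we regard $\cK$ as the element $\blk{K_ie_i}$.

If $P\in\cR$, then $p(t)\otimes P:=(p_1(t)\otimes P_1,p_2(t)\otimes P_2)$ also belongs to $\cR$. We can therefore define
\begin{equation}\label{pi}
(\pi_ta)(P)=a(p(t)\otimes P),\qquad\text{so that}\qquad\pi_t\sum_wa_ww=\sum_w\big(a_w\otimes w(p(t))\big)w.
\end{equation}
The map $\pi_t$ is linear, multiplicative and contractive on $\fA$, and it multiplies matrix sizes by $d$. The function $t\mapsto\pi_ta$ is measurable for polynomials, and hence for all $a\in\fA$.

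For $P\in\cR$, the {\it $P$-action} of a polynomial on random vectors with values in $\R^k\otimes\mathbb C^\nu$ is obtained by substituting $P_iE_i$ for $e_i$. The game itself corresponds to $\nu=1$ and $P=(1,1)$. This action is meant when no $P$ is specified.

\begin{lemma}\label{action}
The $P$-action extends to a multiplicative action of $\fA$ that preserves each $L^2_{\F_t}$ and satisfies $\|aX\|\le\|a\|_\fA\|X\|$. Moreover, $\E[aX]=a(P)\E X$, and $ax=a(P)x$ for deterministic $x$.

If $dX=b\,dt+\sigma\,dW$ with square integrable data, and $a(\cdot)$ is an indefinite integral of a bounded measurable $\fA$-valued function $\dot a$, then
\begin{equation}\label{ito}
d(aX)=(\dot aX+ab)dt+(\pi_ta)\sigma\,dW.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{chaos}, a polynomial multiplies the $k$th kernel by $a(p(t_1)\otimes\dots\otimes p(t_k)\otimes P)$. This matrix has norm at most $\|a\|_\fA$, and it equals $a(P)$ for $k=0$. The first assertions follow by density.

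Repeated use of \eqref{filter} gives \eqref{ito} for a word. The ordinary product rule then gives it for polynomials with absolutely continuous coefficients. In general, approximate the initial value of $a$ in $\fA$, and $\dot a$ in $L^1(0,T;\fA)$, by polynomials. At each fixed time, every term of the integrated identity converges in $L^2$.
\end{proof}

Linear SDEs and BSDEs with bounded measurable $\fA$-valued coefficients are uniquely solvable, with the usual estimates. Indeed, the Picard iteration uses only that the coefficients at time $t$ are uniformly bounded operators on $L^2_{\F_t}$.

\subsection{Feedback Representation}

We look for relations $Y=\phi-\Pi X$ and $X=\Gamma Y+\varphi$, where $\Pi(t),\Gamma(t)\in\fA$ have size $2n\times2n$. Write
\[
D=(I+(\pi_t\Pi)\cS)^{-1},\qquad N=D\,\pi_t\Pi,\qquad\tK=\cK+\cC N\cC^\top.
\]
The two Riccati equations are
\begin{align}
&\dot\Pi+\cA\Pi+\Pi\cA^\top-\Pi\cQ\Pi+\tK=0,&&\Pi(T)=0,\label{RPi}\\
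&\dot\Gamma-\cA^\top\Gamma-\Gamma\cA+\Gamma\tK\Gamma-\cQ=0,&&\Gamma(0)=\bar G.\label{RGa}
\end{align}
A solution is a continuous $\fA$-valued function that satisfies the integrated equation. For \eqref{RPi} we also require that $D(t)$ exist in $\fA$ and be bounded in $t$. We associate with $\Pi$ the linear equations
\begin{align}
-d\phi&=[(\cA-\Pi\cQ)\phi+\cC D\psi]dt-\psi\,dW,\label{phi}\\
dX&=[(\cA^\top-\cQ\Pi)X+\cQ\phi]dt+[(I-\cS N)\cC^\top X+\cS D\psi]dW.\label{X}
\end{align}

\begin{lemma}\label{decouple}
Let $\Pi$ solve \eqref{RPi} on $[s,T]$, and let $P\in\cR$. Suppose that \eqref{phi} and \eqref{X} hold on a subinterval under the $P$-action. Put
\begin{equation}\label{YZ}
Y=\phi-\Pi X,\qquad Z=D\psi-N\cC^\top X.
\end{equation}
Then $(X,Y,Z)$ solves \eqref{H} on that subinterval under the $P$-action.
\end{lemma}
\begin{proof}
By \eqref{YZ}, equation \eqref{X} is the forward equation in \eqref{H}. By \eqref{ito}, the diffusion coefficient of $Y$ is $\psi-(\pi_t\Pi)(\cC^\top X+\cS Z)$. This equals $Z$ by the definition of $D$. The drift of $Y$ is
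\[
-(\cA-\Pi\cQ)\phi-\cC D\psi-\dot\Pi X-\Pi(\cA^\top X+\cQ Y).
\]
By \eqref{RPi}, it equals $-\cA Y+\tK X-\cC D\psi=-\cA Y+\cK X-\cC Z$.
\end{proof}

Under any $P$-action, $\cK$ is within $2\kappa\epsilon\le\epsilon_0$ of $\blk{(K_i\otimes P_i^0)E_i}$. So hypothesis (b) of Lemma \ref{apriori} holds for every $P\in\cR$.

\begin{theorem}\label{riccati}
Under {\bf(L1)}--{\bf(L3)}, equations \eqref{RPi} and \eqref{RGa} have unique solutions on $[0,T]$. The element $U=I+\Gamma\Pi$ is invertible in $\fA$ at every time. The norms of $\Pi,\Gamma,D,U^{-1}$ are bounded by a constant depending only on $\kappa$.
\end{theorem}
\begin{proof}
{\it Step 1. A priori bounds for $\Pi$.} Suppose that $\Pi$ solves \eqref{RPi} on $[s,T]$. Fix $t\in[s,T)$, $P\in\cR$ and $x\in\R^{2n}\otimes\mathbb C^\nu$. Solve \eqref{X} on $[t,T]$ under the $P$-action, with $\phi=\psi=0$ and $X(t)=x$. Lemma \ref{decouple} gives a solution of \eqref{H} with $Y(T)=0$ and $Y(t)=-\Pi(t)(P)x$. For any $g_i$ as in Lemma \ref{apriori}, that lemma yields
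\[
|x|+|\Pi(t)(P)x|\le c_0\big|\big(I+\blk{g_i}\Pi(t)(P)\big)x\big|.
\]
Taking $g_i=0$ gives $\|\Pi(t)\|_\fA\le c_0$. For general $g_i$, the square matrix on the right is injective, so it has an inverse of norm at most $c_0$. By \eqref{push},
\begin{equation}\label{inv}
\big|\big(I+\Pi(t)(P)\blk{g_i}\big)^{-1}\big|\le c_1:=1+2\kappa c_0^2.
\end{equation}
Both bounds are trivial at $t=T$.

Now fix any $r\in[0,T]$. Use \eqref{inv} with $p(r)\otimes P$ in place of $P$ and with $g_i=S_i(r)\otimes I_\nu$. It shows that
\[
I+(\pi_r\Pi(t))\cS(r)
\]
has an inverse of norm at most $c_1$ at every $P\in\cR$. This pointwise inverse belongs to $\fA$ for $t=T$. If it belongs to $\fA$ for some $t$, a Neumann series shows the same for every $t'$ with $2\kappa c_1\|\Pi(t')-\Pi(t)\|_\fA<1$. By the uniform continuity of $\Pi$, it belongs to $\fA$ for all $t\in[s,T]$.

{\it Step 2. Continuation of $\Pi$.} Consider the ball $\|a-\Pi(s)\|_\fA\le(4\kappa c_1)^{-1}$. On it, $I+(\pi_ra)\cS(r)$ has an inverse in $\fA$ of norm at most $2c_1$, for every $r$. By the resolvent identity, the vector field of \eqref{RPi} is bounded and Lipschitz on this ball, with constants depending only on $\kappa$. It is also measurable in time.

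Picard iteration therefore extends $\Pi$ to the left of $s$ by a length depending only on $\kappa$. Starting at $s=T$, we reach $0$ in finitely many steps. Uniqueness follows from the resolvent identity and Gronwall's inequality.

{\it Step 3. The equation for $\Gamma$.} Equation \eqref{RGa} now has bounded coefficients and a quadratic vector field. It has a unique local solution, which continues as long as it stays bounded. It suffices to prove $\|\Gamma(\tau)\|_\fA\le c_0$ whenever $0<\tau<T$ and $\Gamma$ exists on $[0,\tau]$.

Fix $P\in\cR$ and a vector $\ell\in\R^{2n}\otimes\mathbb C^\nu$, and use the $P$-action. Define deterministic functions on $[0,\tau]$ by
\[
-\dot{\bar Y}=(\cA-\tK\Gamma)\bar Y,\quad\bar Y(\tau)=\ell,\qquad\bar X=\Gamma\bar Y,\qquad\phi=\bar Y+\Pi\bar X.
\]
Equation \eqref{RGa} gives $\dot{\bar X}=\cA^\top\bar X+\cQ\bar Y$. Then \eqref{RPi} gives $-\dot\phi=(\cA-\Pi\cQ)\phi$, so $(\phi,0)$ solves \eqref{phi}.

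Solve \eqref{X} on $[0,\tau]$ with this pair and $X(0)=\bar X(0)$. By Lemma \ref{action}, $\E X$ and $\bar X$ solve the same linear ODE, so $\E X=\bar X$. On $[\tau,T]$, solve \eqref{X} with $\phi=\psi=0$ and
\[
X(\tau+)=X(\tau-)-\bar X(\tau)=(I-\E)X(\tau-).
\]
Define $Y,Z$ by \eqref{YZ} on both intervals. Then $Y(\tau+)=-\Pi(\tau)X(\tau+)$ has mean zero, and
\[
Y(\tau-)=\ell+\Pi(\tau)\bar X(\tau)-\Pi(\tau)X(\tau-)=(I-\E)Y(\tau+)+\ell.
\]
Also $Y(T)=0$ and $Y(0)=\bar Y(0)$, so $X(0)=\bar GY(0)$. Lemma \ref{apriori} applies with $\Theta=I-\E$, $g_i=G_i\otimes I_\nu$ and $h=0$. It gives
\[
|\Gamma(\tau)(P)\ell|=|\E X(\tau-)|\le c_0|\ell|,
\]
which is the required bound.

{\it Step 4. Invertibility of $U$.} By \eqref{RPi} and \eqref{RGa},
\[
\dot U=(\cA^\top-\Gamma\tK)U-U(\cA^\top-\cQ\Pi),\qquad U(T)=I.
\]
Thus $U=\Phi_1\Phi_2^{-1}$, where $\dot\Phi_1=(\cA^\top-\Gamma\tK)\Phi_1$, $\dot\Phi_2=(\cA^\top-\cQ\Pi)\Phi_2$ and $\Phi_1(T)=\Phi_2(T)=I$. These fundamental solutions are invertible in $\fA$. They and their inverses are bounded by Gronwall's inequality.
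\end{proof}

Let $(\phi,\psi)$ solve \eqref{phi} with $\phi(T)=\bar\xi$. Put $\Delta=\cS-\pi_t\Gamma$, and let $\varphi$ solve
\begin{equation}\label{varphi}
\left\{\begin{aligned}
d\varphi&=\big[(\cA^\top-\Gamma\tK)\varphi+\Gamma\cC D\psi\big]dt
+\big[(I-\Delta N)\cC^\top U^{-1}(\varphi+\Gamma\phi)+\Delta D\psi\big]dW,\\
\varphi(0)&=0.
\end{aligned}\right.
\end{equation}

\begin{theorem}\label{feedback}
Under {\bf(L1)}--{\bf(L3)}, for every $\xi\in L^2_{\F_T}$ the unique Stackelberg equilibrium has the state estimate feedback representation
\begin{equation}\label{fb}
\bar v_i(t)=-R_i^{-1}(t)B_i(t)^\top\iota_i\,\E\big[\Gamma(t)Y(t)+\varphi(t)\,\big|\,\cG^i_t\big],\qquad i=1,2,
\end{equation}
where $(Y,Z)$ is the unique solution of
\begin{equation}\label{closed}
-dY=[(\cA-\cK\Gamma)Y-\cK\varphi+\cC Z]dt-Z\,dW,\qquad Y(T)=\bar\xi.
\end{equation}
\end{theorem}
\begin{proof}
Solve \eqref{X} with $X(0)=U(0)^{-1}\bar G\phi(0)$, and define $Y,Z$ by \eqref{YZ}. Since $U(0)=I+\bar G\Pi(0)$, the conditions \eqref{bc} hold. By Lemma \ref{decouple}, $(X,Y,Z)$ is the solution in Theorem \ref{leader}.

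The process $\varphi'=X-\Gamma Y=UX-\Gamma\phi$ vanishes at $0$. By \eqref{ito} and \eqref{RGa}, its drift is
\[
\cA^\top X+\cQ Y-\dot\Gamma Y+\Gamma(\cA Y-\tK X+\cC D\psi)=(\cA^\top-\Gamma\tK)\varphi'+\Gamma\cC D\psi.
\]
Its diffusion coefficient is $\cC^\top X+\Delta Z=(I-\Delta N)\cC^\top X+\Delta D\psi$, with $X=U^{-1}(\varphi'+\Gamma\phi)$. So $\varphi'$ solves \eqref{varphi}, and $\varphi'=\varphi$. Substituting $X=\Gamma Y+\varphi$ into \eqref{open} and \eqref{H} gives \eqref{fb} and \eqref{closed}.
\end{proof}

We now specialize to the setting of \cite{ZS19}. Let $d=2$, $H_1=(1,0)$ and $H_2=I$. Write $Cz=C_1z_1+C_2z_2$, and let $\langle S_iz,z\rangle=\sum_j\langle S_{ij}z_j,z_j\rangle$. Put $\cC_j=\operatorname{diag}(C_j,C_j)$, $\cS_j=\blk{S_{ij}}$ and $\hat Y=E_1Y$. For $\alpha=0,1$, consider the $2n\times2n$ matrix equations
\begin{equation}\label{four}
\left\{\begin{aligned}
&\dot\Pi_\alpha+\cA\Pi_\alpha+\Pi_\alpha\cA^\top-\Pi_\alpha\cQ\Pi_\alpha+\tK_\alpha=0,&&\Pi_\alpha(T)=0,\\
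&\dot\Gamma_\alpha-\cA^\top\Gamma_\alpha-\Gamma_\alpha\cA+\Gamma_\alpha\tK_\alpha\Gamma_\alpha-\cQ=0,&&\Gamma_\alpha(0)=\bar G,
\end{aligned}\right.
\end{equation}
where
\[
\tK_\alpha=\begin{pmatrix}K_2&\alpha K_1\\\alpha K_1&0\end{pmatrix}+\cC_1(I+\Pi_\alpha\cS_1)^{-1}\Pi_\alpha\cC_1^\top+\cC_2(I+\Pi_0\cS_2)^{-1}\Pi_0\cC_2^\top.
\]

\begin{corollary}\label{nested}
In this setting, under {\bf(L1)} and {\bf(L2)}, the four equations \eqref{four} have unique solutions on $[0,T]$ for which the displayed inverses are bounded. For every $\xi\in L^2_{\F_T}$,
\[
\bar v_2=-R_2^{-1}B_2^\top\iota_2\big[\Gamma_0(Y-\hat Y)+\Gamma_1\hat Y+\varphi\big],\qquad
\bar v_1=-R_1^{-1}B_1^\top\iota_1\big[\Gamma_1\hat Y+\hat\varphi\big].
\]
\end{corollary}
\begin{proof}
Let $\Pi_\alpha,\Gamma_\alpha$ be the values of $\Pi,\Gamma$ at the scalar pair $P=(\alpha,1)$. The pair $p\otimes P$ is the direct sum of $(\alpha,1)$ and $(0,1)$, so $(\pi_t\Pi)(P)=\Pi_\alpha\oplus\Pi_0$. Evaluating \eqref{RPi} and \eqref{RGa} at $P$ gives \eqref{four}. Uniqueness follows from Gronwall's inequality.

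Since $E_2=I$, every word acts as $a(0,1)(I-E_1)+a(1,1)E_1$, where $a$ denotes the word. The same then holds for every $a\in\fA$. Now apply \eqref{fb}.
\end{proof}

\begin{Remark}
{\rm Equations \eqref{four} replace those in the version of \cite{ZS19} cited here, and we make no claim about the latter as printed. The auxiliary processes there are taken to have no martingale part in the unobserved noise, which cannot be arranged in general.

For example, let $n=1$, $A=C_1=B_2=Q_1=0$, $S_1=0$ and $B_1=C_2=R_1=G_1=\xi=1$. Every admissible $v_1$ gives $z_2=0$ and $y(0)=1+\E\int_0^Tv_1dt$. Hence $\bar v_1=-1/(1+T)$, in agreement with \eqref{four}. The formulas of \cite[Section 4.1]{ZS19} give $-e^{-T}$.}
\end{Remark}

\subsection{Truncation of The Iterated Estimates}

Let $\Lambda=I-(E_1-E_2)^2$. This operator is self-adjoint and $0\le\Lambda\le I$. The non-Hermitian pairs were included in $\cR$ for the sake of the next lemma.

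\begin{lemma}\label{holo}
There is an open ellipse $\mathcal O\subset\mathbb C$ with foci $0$ and $1$, depending only on $\kappa$, such that every $a\in\fA$ acts as
\begin{equation}\label{fourterm}
a_0(\Lambda)+a_1(\Lambda)E_1+a_2(\Lambda)E_2+a_3(\Lambda)E_1E_2.
\end{equation}
The matrix functions $a_j$ are holomorphic in $\mathcal O$, real on $[0,1]$ and linear in $a$. They satisfy $\sup_{\mathcal O}|a_j|\le c(\kappa)\|a\|_\fA$.
\end{lemma}
\begin{proof}
The element $\lambda=1-(e_1-e_2)^2$ satisfies
\begin{equation}\label{central}
\lambda e_1=e_1\lambda=e_1e_2e_1,\qquad\lambda e_2=e_2\lambda=e_2e_1e_2,\qquad e_2e_1=\lambda-1+e_1+e_2-e_1e_2.
\end{equation}
So every polynomial has the form $a_0(\lambda)+a_1(\lambda)e_1+a_2(\lambda)e_2+a_3(\lambda)e_1e_2$, with ordinary matrix polynomials $a_j$. For complex $\vartheta$ consider the idempotents
\[
P_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
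P_2=\begin{pmatrix}\cos^2\vartheta&\cos\vartheta\sin\vartheta\\\cos\vartheta\sin\vartheta&\sin^2\vartheta\end{pmatrix}.
\]
They are orthogonal projections for real $\vartheta$. Hence there is $\eta=\eta(\epsilon)>0$ such that $P\in\cR$ on the line $\operatorname{Im}\vartheta=\eta$.

We have $\lambda(P)=\cos^2\vartheta\,I$. On this line, $\cos^2\vartheta$ traces the boundary of an ellipse $\mathcal O$ with foci $0,1$. Also $\cos\vartheta\sin\vartheta\ne0$ there, so $I,P_1,P_2,P_1P_2$ form a basis of $\mathbb C^{2\times2}$. By periodicity and compactness, $|a_j|\le c\|a\|_\fA$ on $\partial\mathcal O$. The maximum principle gives the same bound inside. The result for general $a$ follows by uniform convergence.
\end{proof}

Let $\|a\|_t$ be the operator norm of the action of $a$ on $L^2_{\F_t}$. Define the error at depth $m$ by
\[
\err_m(t)=\max_{a\in\{\Pi(t),\Gamma(t)\}}\ \inf\big\{\|a-b\|_t:\ b\text{ is a polynomial of depth at most }m\big\}.
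\]
For $t>0$, let $\sigma_t$ be the spectrum of multiplication by $p_1p_2p_1$ on $L^2(0,t;\R^d)$. Let $\Sigma_t\subseteq[0,1]$ be the closure of the set formed by $0$, $1$ and all finite products of points of $\sigma_t$. Its Chebyshev numbers are
\[
\omega_k(t)=\min_{\alpha_1,\dots,\alpha_k\in[0,1]}\ \max_{\lambda\in\Sigma_t}\ \prod_{j=1}^k|\lambda-\alpha_j|.
\]

By \eqref{chaos}, $E_1E_2E_1$ acts on the $k$th chaos as the $k$th symmetric tensor power of multiplication by $p_1p_2p_1$. The spectrum of this power is the set of $k$-fold products of points of $\sigma_t$. One inclusion follows from the spectral theorem, and the other from symmetrized products of approximate eigenvectors. Thus
\begin{equation}\label{spec}
\Sigma_t=\{0\}\cup\operatorname{spec}\big(E_1E_2E_1|_{L^2_{\F_t}}\big).
\end{equation}

By the {\it test game} we mean the game with the given observations and
\[
n=n_1=n_2=1,\qquad A=0,\quad C=0,\quad S_i=0,\quad G_i=0,\qquad B_i=Q_i=R_i=1.
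\]

\begin{theorem}\label{depth}
Let {\bf(L1)}--{\bf(L3)} hold. There are $c_2\ge1$ and $\theta\in(0,1)$, depending only on $\kappa$, such that the following holds for $m\ge2$, with
\[
\delta_m(t)=\min\big\{c_2\theta^m,\ c_2^m\,\omega_{\lfloor m/2\rfloor}(t)\big\}.
\]
(i) $\err_m(t)\le\delta_m(t)$ for $0<t\le T$.\\
(ii) The coefficients of \eqref{phi}, \eqref{varphi}, \eqref{closed} and the gain $\Gamma$ in \eqref{fb} can be replaced by polynomials of depth at most $m$ so that the resulting controls $v_i^m\in\mathcal U_i$ satisfy
\[
\|v_i^m-\bar v_i\|\le c\,\delta_m(T)\|\xi\|.
\]
Here $c$ does not depend on $m$, $\xi$, $H_1$ or $H_2$.\\
(iii) For the test game and $0<t<T$, there is $c_3\ge1$, depending only on $T-t$, such that
\[
\err_m(t)\ge c_3^{-m}\,\omega_{\lceil m/2\rceil+1}(t).
\]
\end{theorem}
\begin{proof}
(i) We first show that the spectrum of $\Lambda$ on $L^2_{\F_t}$ lies in $\Sigma_t$. Let $f$ be the distance to $\Sigma_t$. By \eqref{central} and \eqref{spec}, $f(\Lambda)E_1=f(E_1E_2E_1)E_1=0$. The operators $E_1E_2E_1$ and $E_2E_1E_2$ have the same nonzero spectrum, so $f(\Lambda)E_2=0$ as well. On $\ker E_1\cap\ker E_2$ we have $\Lambda=I$, and $f(1)=0$. This subspace and the two ranges span a dense subspace. Hence $f(\Lambda)=0$, which proves the claim.

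Let $a\in\fA$ and $k=\lfloor m/2\rfloor$. In \eqref{fourterm}, replace each $a_j$ by a polynomial $q_j$ of degree less than $k$. The result $a^m$ has depth at most $2k\le m$, and
\[
\|a-a^m\|_t\le\sum_{j=0}^3\max_{\Sigma_t}|a_j-q_j|.
\]
There are two choices of $q_j$. A function bounded and holomorphic in $\mathcal O$ has geometrically decreasing Chebyshev coefficients on $[0,1]$ \cite[Chapter 8]{T13}. Truncating its Chebyshev series gives the error $c\theta^m\|a\|_\fA$.

Alternatively, let $q_j$ interpolate $a_j$ at nodes $\alpha_1,\dots,\alpha_k$ that attain $\omega_k(t)$, counted with multiplicity. The interpolation remainder and Cauchy's estimate give, for $\lambda\in\Sigma_t$,
\[
|a_j(\lambda)-q_j(\lambda)|\le\frac{\max_{[0,1]}|a_j^{(k)}|}{k!}\prod_{l=1}^k|\lambda-\alpha_l|\le c^{k+1}\|a\|_\fA\,\omega_k(t).
\]
Take the choice with the smaller bound and apply Theorem \ref{riccati}.

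(ii) Apply this construction, with $t=T$, to each coefficient. The map $a\mapsto a^m$ is linear and continuous, so the new coefficients are measurable in time. They preserve each $L^2_{\F_t}$ and differ from the old ones by at most $c\delta_m(T)$ in $\|\cdot\|_T$. In particular, their operator norms are bounded uniformly in $m$.

Subtract the old equations from the new ones. The linear estimates, applied successively to $(\phi,\psi)$, $\varphi$ and $(Y,Z)$, bound each difference by $c\delta_m(T)\|\xi\|$. The same bound follows for the controls. They are admissible because of the outer conditional expectation in \eqref{fb}.

(iii) If $\Sigma_t=\{0,1\}$, the right side is zero. Otherwise $\Sigma_t$ contains all powers of some point of $(0,1)$. It is then infinite and accumulates at $0$. By \eqref{central} and \eqref{spec}, it is exactly the spectrum of $\Lambda$ on the range of $E_1$ in $L^2_{\F_t}$.

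We compute the upper left entry $\Pi_{11}(t)$ on this range. Take $h=E_1h\in L^2_{\F_t}$, and use Lemma \ref{decouple} on $[t,T]$ with $\phi=\psi=0$ and $X(t)=(h,0)$. Since $\cC=\cS=0$, we have $Z=0$, and $X=(x_2,x_1)$ and $Y$ remain $\F_t$-measurable.

On $L^2(t,T)$ put $(\mathcal Ig)(s)=\int_s^Tg(r)dr$ and $M=\mathcal I^*\mathcal I$. On $L^2(t,T)\otimes L^2_{\F_t}$, the operator $M$ commutes with $E_1,E_2$. Regard $h$ as constant in time. Then \eqref{H} becomes
\[
Y=-\mathcal I\blk{E_i}X,\qquad\Big(I+\begin{pmatrix}M&M\\M&0\end{pmatrix}\blk{E_i}\Big)X=(h,0).
\]
Use \eqref{elim} with $u=(I+ME_1)^{-1}=I-E_1+(I+M)^{-1}E_1=u^*$. It gives
\begin{equation}\label{test}
\Pi_{11}(t)h=\int_t^TuE_2x_2\,ds,\qquad(I+Mu^2E_2)x_2=(I+M)^{-1}h.
\end{equation}
Here $u^2=I-\beta(M)E_1$ with $\beta(\mu)=1-(1+\mu)^{-2}$. Apply $E_2$ to the second equation and use \eqref{central}:
\[
\big(I+M-M\beta(M)\Lambda\big)E_2x_2=(I+M)^{-1}E_2h.
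\]
We also have $E_1u=(I+M)^{-1}E_1$ and $E_1E_2h=\Lambda h$. So \eqref{test} gives $E_1\Pi_{11}(t)E_1=f(\Lambda)E_1$, where
\[
f(\lambda)=\int\frac{\lambda\,\varpi(d\mu)}{(1+\mu)^2(1+\mu-\mu\beta(\mu)\lambda)}=\sum_{k\ge1}f_k\lambda^k,\qquad
f_k=\int\Big(\frac{\mu\beta(\mu)}{1+\mu}\Big)^{k-1}\frac{\varpi(d\mu)}{(1+\mu)^3}.
\]
In these formulas $\varpi$ is the spectral measure of $M$ at the constant function $1$. Since $M$ is bounded and injective, $\varpi$ is a nonzero measure on $(0,\|M\|]$. Hence the series has radius of convergence greater than one, and $f_k\ge c^{-k}$ with $c=c(T-t)$. All its coefficients are positive, so $f^{(k)}\ge k!f_k$ on $[0,1]$.

Let $k=\lceil m/2\rceil+1$, and let $b$ be a scalar polynomial of depth at most $m$. A word $w$ with $j$ letters $e_2$ satisfies $e_1we_1=\lambda^je_1$. Thus $e_1be_1=q(\lambda)e_1$ with $\deg q<k$, and
\begin{equation}\label{compress}
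\|\Pi_{11}(t)-b\|_t\ge\|(f-q)(\Lambda)E_1\|_t=\max_{\Sigma_t}|f-q|.
\end{equation}

Let $\lambda_0,\dots,\lambda_k\in\Sigma_t$ be distinct, and let $g$ satisfy $g^{(k)}\ge k!\gamma>0$ on $[0,1]$. The mean value theorem for divided differences gives $\sum_jg(\lambda_j)/\prod_{l\ne j}(\lambda_j-\lambda_l)\ge\gamma$. Therefore
\begin{equation}\label{dd}
\max_{\Sigma_t}|g|\ge\frac\gamma{k+1}\min_j\prod_{l\ne j}|\lambda_j-\lambda_l|.
\end{equation}
Choose Fekete points, that is, points of $\Sigma_t$ maximizing $\prod_{l<j}|\lambda_j-\lambda_l|$. For each $j$,
\[
\prod_{l\ne j}|\lambda_j-\lambda_l|=\max_{\lambda\in\Sigma_t}\prod_{l\ne j}|\lambda-\lambda_l|\ge\omega_k(t).
\]
Now \eqref{compress} and \eqref{dd}, with $g=f-q$, give $\err_m(t)\ge c^{-k}\omega_k(t)/(k+1)$.
\end{proof}

For constant $H_1,H_2$, the nonzero singular values of $p_1p_2$ are the nonzero canonical correlations of the two observations. Let $\rho_1,\dots,\rho_l$ be the distinct ones in $(0,1)$. Let $r$ be the dimension of the span of $\log\rho_1,\dots,\log\rho_l$ over $\mathbb Q$.

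\begin{corollary}\label{rates}
Let {\bf(L1)}--{\bf(L3)} hold, and let $0<t<T$ and $m\ge2$. The following bounds hold with constants $c\ge1$ independent of $m$.\\
(i) If $H_1,H_2$ are constant and $l=1$, then $\err_m(t)\le\delta_m(T)\le c^m\rho_1^{m^2/4}$. For the test game, $\err_m(t)\ge c^{-m}\rho_1^{m^2/4}$.\\
(ii) If $H_1,H_2$ are constant and $l\ge1$, then $\err_m(t)\le\delta_m(T)\le c\exp(-m^{1+1/r}/c)$. If in addition all $\rho_j^2$ are rational, the test game has $\err_m(t)\ge\exp(-cm^{1+1/r})$.\\
(iii) If $\sigma_t$ contains an interval of positive length, the test game has $c^{-m}\le\err_m(t)\le c\theta^m$.
\end{corollary}
\begin{proof}
By Theorem \ref{depth} it suffices to estimate $\omega_k$. Applying \eqref{dd} to monic polynomials gives, for any distinct $\lambda_0,\dots,\lambda_k\in\Sigma_t$,
\begin{equation}\label{omlow}
\omega_k(t)\ge\frac1{k+1}\min_j\prod_{i\ne j}|\lambda_j-\lambda_i|.
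\end{equation}
For constant observation matrices, $\Sigma_t$ does not depend on $t$. It consists of $0$ and the products $\prod_j\rho_j^{2q_j}$ with integers $q_j\ge0$. List these products as $1=\mu_0>\mu_1>\cdots$. Taking the first $k$ of them as nodes gives
\begin{equation}\label{omup}
\omega_k\le\mu_0\mu_1\cdots\mu_{k-1}.
\end{equation}

(i) Here $\mu_j=\rho_1^{2j}$. For $i\ne j$ we have $|\mu_i-\mu_j|\ge(1-\rho_1^2)\rho_1^{2\min(i,j)}$. Also $\sum_{0\le i\le k,\,i\ne j}\min(i,j)\le k(k-1)/2$ for $0\le j\le k$. So \eqref{omlow} and \eqref{omup} give
\[
\frac{(1-\rho_1^2)^k}{k+1}\rho_1^{k(k-1)}\le\omega_k\le\rho_1^{k(k-1)}.
\]
Both indices in Theorem \ref{depth} satisfy $k(k-1)=m^2/4+O(m)$.

(ii) The multiplicative group generated by the $\rho_j^2$ is free abelian of rank $r$. A product that is at least $e^{-s}$ has $\sum_jq_j\le cs$, so its coordinates in a basis of this group are at most $cs$ in absolute value. There are therefore at most $c(1+s)^r$ distinct such products. Hence $\log(1/\mu_j)\ge(j/c)^{1/r}-1$, and \eqref{omup} gives $\omega_k\le c^k\exp(-k^{1+1/r}/c)$. The exponential factors are absorbed by enlarging $c$.

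For the lower bound, choose $r$ of the numbers $\rho_j^2$ with rationally independent logarithms. Let $b$ be a common denominator and put $s=\lceil(k+1)^{1/r}\rceil$. Their products with exponents in $\{0,\dots,s-1\}$ give at least $k+1$ distinct multiples of $b^{-rs}$. By \eqref{omlow}, $\omega_k\ge b^{-rsk}/(k+1)$.

(iii) Take equally spaced nodes in an interval of length $s$. Each product in \eqref{omlow} equals $j!(k-j)!(s/k)^k$, which is at least $(s/2e)^k$.
\end{proof}

\begin{Remark}
{\rm Case (iii) occurs for $H_1=(1,0)$ and $H_2=(\rho(\cdot),\sqrt{1-\rho(\cdot)^2})$ when $\rho^2$ is continuous and nonconstant on $[0,t]$. For the test game, the depth needed for accuracy $\varepsilon$ is then of order $\log(1/\varepsilon)$. For constant $\rho\in(0,1)$ it is only asymptotic to $2\sqrt{\log\varepsilon/\log\rho}$.

The lower bounds concern the operator $\Pi(t)$. This operator is intrinsic to \eqref{H}: by Lemmas \ref{apriori} and \ref{decouple}, every solution on $[t,T]$ with $Y(T)=0$ satisfies $Y(t)=-\Pi(t)X(t)$. They are not lower bounds for every method of computing the equilibrium.}
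\end{Remark}

\section{Application to Pension Fund Management Problem}

We take the pension model of \cite[Section 5]{ZS19}, with zero benefit outgo and zero normal cost, and let the two stocks be correlated. Their returns are
\[
\mu_i(t)dt+\sigma_i(t)H_idW(t),\qquad H_1=(1,0),\quad H_2=(\rho,\sqrt{1-\rho^2}),\quad0<|\rho|<1.
\]
The interest rate $r(\cdot)$ and the functions $\mu_i,\sigma_i,\sigma_i^{-1}$ are bounded and deterministic. Member $i$ follows only stock $i$, so neither member knows all that the other knows.

Let $\vartheta_i=(\mu_i-r)/\sigma_i$ be the Sharpe ratios, and define the vector $\Upsilon(t)\in\R^2$ by $H_i\Upsilon=\vartheta_i$ for $i=1,2$. With contributions $v_1,v_2$ and liability $\xi$, the fund value $y$ and its exposure $z$ satisfy
\[
dy=(ry+\Upsilon^\top z+v_1+v_2)dt+z\,dW,\qquad y(T)=\xi.
\]
The costs are
\[
J_i=\E\Big[\frac12\int_0^T\big(e^{-\beta t}v_i^2+\gamma_i|z|^2\big)dt+y(0)^2\Big],
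\]
where $\beta$ is a discount rate and $\gamma_i\ge0$ penalizes exposure to risk.

Assumptions {\bf(L1)}--{\bf(L3)} hold, with $A=-r$, $B_i=-1$, $C=-\Upsilon^\top$, $Q_i=0$, $S_i=\gamma_iI$, $R_i=e^{-\beta t}$ and $G_i=2$. Theorem \ref{feedback} gives the equilibrium on every finite horizon. The only canonical correlation is $|\rho|$. By Theorem \ref{depth}(ii) and Corollary \ref{rates}(i), coefficients of depth $m$ yield contributions within $c^m|\rho|^{m^2/4}\|\xi\|$ of the equilibrium.

For $\gamma_1=\gamma_2=0$, which are the costs of \cite{ZS19}, the solution is explicit. Equation \eqref{RPi} is then linear, and $Cp_iC^\top=\vartheta_i^2$. Hence $\Pi=\blk{a_ie_i}$, where
\[
a_i(t)=\int_t^T\exp\Big(\beta s+\int_t^s(\vartheta_i^2-2r)du\Big)ds.
\]
Let $d\zeta=-r\zeta\,dt-\zeta\,\Upsilon^\top dW$ with $\zeta(0)=1$. Equations \eqref{phi} and \eqref{X} give $\phi(0)=(\E[\zeta(T)\xi],0)$ and $X=\zeta X(0)$. Solving $X(0)=\bar GY(0)$ together with $Y(0)=\phi(0)-\Pi(0)X(0)$, we find the optimal initial reserve
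\[
y(0)=\frac{1+2a_1(0)}{(1+2a_1(0))^2+2a_2(0)}\,\E[\zeta(T)\xi].
\]
The equilibrium contributions are
\[
\bar v_1(t)=2y(0)e^{\beta t}\zeta_1(t),\qquad\bar v_2(t)=\frac{2y(0)}{1+2a_1(0)}e^{\beta t}\zeta_2(t),
\]
where
\[
\zeta_i(t)=E_i\zeta(t)=\exp\Big(-\int_0^t\big(r+\tfrac12\vartheta_i^2\big)ds-\int_0^t\vartheta_iH_i\,dW\Big).
\]

\section{Concluding Remarks}

Under {\bf(L1)}--{\bf(L3)}, the backward LQ Stackelberg game has a state estimate feedback representation without any hypothesis on its Riccati equations. The number of iterated estimates needed to approximate the Riccati solutions is governed by the products of the squared canonical correlations of the two observations.

Section 4 relies on deterministic coefficients and on observations of the noise alone. Random coefficients, indefinite weights and observations of the controlled state are not covered. The truncation rates also use the structure of the algebra of two idempotents, and we do not know their analogues for three or more players.

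\begin{thebibliography}{99}
\bibitem{B26} S. Babichenko, Forecasting and manipulating the forecasts of others. arXiv:2603.12140, 2026.
\bibitem{BS10} A. B\"ottcher, I. M. Spitkovsky, A gentle guide to the basics of two projections theory. {\it Linear Algebra Appl.}, 432, 1412--1459, 2010.
\bibitem{FHH22} X. Feng, Y. Hu, J. Huang, Backward Stackelberg differential game with constraints: a mixed terminal-perturbation and linear-quadratic approach. arXiv:2005.11872, 2020.
\bibitem{FJL01} G. Freiling, G. Jank, S. R. Lee, Existence and uniqueness of open-loop Stackelberg equilibria in linear-quadratic differential games. {\it J. Optim. Theory Appl.}, 110, 515--544, 2001.
\bibitem{H69} P. R. Halmos, Two subspaces. {\it Trans. Amer. Math. Soc.}, 144, 381--389, 1969.
\bibitem{HJX19} M. Hu, S. Ji, X. Xue, Linear quadratic problems for fully coupled forward-backward stochastic control systems. arXiv:1902.09758, 2019.
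\bibitem{J97} S. Janson, {\it Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{LYY25} J. Li, Z. Yu, W. Yue, Indefinite linear-quadratic optimal control problems of backward stochastic differential equations with partial information. arXiv:2507.14992, 2025.
\bibitem{LZ01} A. E. B. Lim, X. Y. Zhou, Linear-quadratic control of backward stochastic differential equations. {\it SIAM J. Control Optim.}, 40, 450--474, 2001.
\bibitem{LMW26} Q. L\"u, B. Ma, H. Wang, Stackelberg stochastic linear-quadratic differential games: a closed-loop equilibrium approach. arXiv:2604.22317, 2026.
\bibitem{MWZZ15} J. Ma, Z. Wu, D. Zhang, J. Zhang, On well-posedness of forward-backward SDEs: a unified approach. {\it Ann. Appl. Probab.}, 25, 2168--2214, 2015.
\bibitem{PP90} E. Pardoux, S. Peng, Adapted solution of a backward stochastic differential equation. {\it Systems Control Lett.}, 14, 55--61, 1990.
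\bibitem{SWX16} J. Shi, G. Wang, J. Xiong, Leader-follower stochastic differential game with asymmetric information and applications. {\it Automatica}, 63, 60--73, 2016.
\bibitem{SWX20} J. Shi, G. Wang, J. Xiong, Stochastic linear quadratic Stackelberg differential game with overlapping information. {\it ESAIM Control Optim. Calc. Var.}, 26, 83, 2020.
\bibitem{S34} H. von Stackelberg, {\it Marktform und Gleichgewicht}. Springer, Vienna, 1934.
\bibitem{T83} R. M. Townsend, Forecasting the forecasts of others. {\it J. Political Economy}, 91, 546--588, 1983.
\bibitem{T13} L. N. Trefethen, {\it Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem{WWY21} G. Wang, W. Wang, Z. Yan, Linear quadratic control of backward stochastic differential equation with partial information. arXiv:2012.08032, 2020.
\bibitem{Y02} J. Yong, A leader-follower stochastic linear quadratic differential game. {\it SIAM J. Control Optim.}, 41, 1015--1041, 2002.
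\bibitem{ZS19a} Y. Zheng, J. Shi, A Stackelberg game of backward stochastic differential equations with applications. arXiv:1904.08115, 2019.
\bibitem{ZS19} Y. Zheng, J. Shi, A Stackelberg game of backward stochastic differential equations with partial information. arXiv:1910.10299, October 2019.
\end{thebibliography}
\end{document}
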